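# Maximum Entropy Distributions with Prescribed Multivariate L-moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a distribution on $\mathbb R^d$ with finite mean from finitely many L-moments of its optimal transport quantile function, the reference law being uniform on a cube. Suppose that the constraints include the mean and the L-scales, and that each cross L-moment is trimmed in its own coordinate. Then, in every dimension and to every order, the L-moments of any absolutely continuous distribution are matched by exactly one distribution of maximum Shannon entropy. It has a positive analytic density with exponential tails. These distributions form a finite-dimensional family whose calibration by sample L-moments is consistent and, almost surely, feasible for all large samples. For $d\ge2$ the trimming cannot be dropped. Adding any single untrimmed cross L-moment, or the full matrix of L-moments of degree two, produces attainable values for which no maximizer exists.

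## 1 Introduction

A model for a portfolio has to describe the asymmetry and the tails of each risk, and also the way in which the risks move together. For a single risk, the L-moments of Hosking (1990) summarize shape under no assumption beyond a finite mean. It is then natural to ask for a family of distributions that reproduces any attainable list of them.

On the line this problem is well understood. The manuscript [S], which is our starting point, represents quantile functions by positive measures and maximizes an entropy of the representing measure, using the duality theory of Borwein and Lewis (1991). This gives smooth families that can be calibrated by sample L-moments. Hosking (2007) maximizes the Shannon entropy of the distribution itself and finds a polynomial density-quantile function.

Multivariate L-moments were introduced by Serfling and Xiao (2007). Decurninge (2014) gave a version that characterizes the distribution. It expands the optimal transport quantile function, used for risk measurement by Ekeland, Galichon and Henry (2012), in Legendre polynomials. To our knowledge the corresponding inverse problem has not been solved for any $d\ge2$. The univariate methods rely on the derivative of a quantile function being an arbitrary positive function. In higher dimensions this derivative must be a Hessian, and the optimality condition becomes a nonlinear equation of fourth order.

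We show that the answer depends on how the cross L-moments are weighted. The mean and the L-scales are always among the constraints. If the cross L-moments are trimmed, the maximum entropy distributions form a smooth family that interpolates the L-moments of all absolutely continuous laws with finite mean (theorem 2), and this family can be calibrated from large samples (theorem 3). If one untrimmed cross L-moment is added, interpolation fails (theorem 4). The obstruction is a vanishing fraction of very large observations, which changes the L-moments without changing the entropy.

The analytic basis is theorem 1. Up to sign, the functional studied there is the one of Donaldson (2002) in toric geometry, whose Euler equation is due to Abreu (1998). Weak extremizers were obtained by Zhou and Zhu (2008), and interior estimates for smooth solutions by Donaldson (2005) and Chen, Han, Li and Sheng (2014). For Delzant polytopes with their canonical boundary weights, smooth solutions exist under a stability condition; see Chen and Cheng (2021) and Li, Lian and Sheng (2021). In our problem the functional comes from an unknown Lagrange multiplier. Stability is not available beforehand, and the boundary weight may vary, vanish or change sign. We therefore give a direct proof, by means of a discrete maximum principle.

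## 2 The Multivariate L-moments Inverse Problem

Let $\Omega=(-\frac12,\frac12)^d$, and let $\mathcal C$ be the set of convex functions on $\Omega$ with integrable gradient. Boundary values are those of the lower semicontinuous extension. Let $\mu_\phi$ be the image of Lebesgue measure under $\nabla\phi$. Every distribution with finite mean equals $\mu_\phi$ for some $\phi\in\mathcal C$, unique up to a constant (Brenier (1991), McCann (1995)). We call $\nabla\phi$ its *quantile function* and $\phi$ its *potential*, and we evaluate functionals on either $\phi$ or $\mu_\phi$. After translating the distribution, its potential can be taken in
$$\mathcal C_0=\{\phi\in\mathcal C:\ \phi\ge\phi(0)=0\}.$$

Let $P_r$ be the Legendre polynomials on $[-\frac12,\frac12]$ with $P_r(\frac12)=1$, and put $P_\alpha(x)=\prod_jP_{\alpha_j}(x_j)$.

**Definition 1.** The *L-moments* of degree $|\alpha|+1$ are $\lambda_{i,\alpha}=\int_\Omega P_\alpha\,\partial_i\phi$. Such an L-moment is *pure* if $\alpha_j=0$ for all $j\ne i$, and is a *cross* L-moment otherwise. The *trimmed* version of a cross L-moment is $\int_\Omega(1-4x_i^2)P_\alpha\,\partial_i\phi$.

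The $\lambda_{i,\alpha}$ are those of Decurninge (2014), and the trimming factor is modelled on Elamir and Seheult (2003). The *L-scales* are
$$M_i(\phi)=\int_\Omega2x_i\,\partial_i\phi=\int_\Omega(\tfrac14-x_i^2)\,\partial_{ii}\phi ,$$
where $\partial_{ii}\phi$ is a measure. We put $M=\sum_iM_i$. All these functionals have the form
$$L_V(\phi)=\int_\Omega V\cdot\nabla\phi=\int_{\partial\Omega}\sigma\phi-\int_\Omega A\phi,\qquad \sigma=V\cdot\mathbf n,\quad A=\operatorname{div}V, \tag{1}$$
with $V$ a polynomial vector field and $\mathbf n$ the outer normal. We call $\sigma$ the *boundary weight*.

**Definition 2.** A *system* is a vector $\mathbf L=(L_1,\dots,L_k)$ of linearly independent functionals (1) with $\int_\Omega V=0$, whose span contains $M_1,\dots,M_d$. It is *trimmed* if each boundary weight is constant on each facet of $\Omega$.

Any finite list of pure L-moments of degree at least two and trimmed cross L-moments gives a trimmed system, provided that it includes the L-scales and redundant entries are removed.

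The inverse problem is to maximize the Shannon entropy $h(\mu)=-\int f\log f$ subject to $\mathbf L(\mu)=\ell$. Here $f$ is the density of $\mu$, and $h=-\infty$ if there is none. Both $h$ and $\mathbf L$ are translation invariant, so the mean can be matched afterwards.

### 2.1 Elementary properties

**(P1)** For $\phi\in\mathcal C_0$,
$$\int_\Omega|\nabla\phi|\le\int_{\partial\Omega}\phi\le(d+1)M(\phi).$$
The first inequality follows by integrating along coordinate lines. The second follows from $\phi(tx)\le t\phi(x)$ and $M=\int_{\partial\Omega}\phi-2d\int_\Omega\phi$.

**(P2)** Call a sequence in $\mathcal C$ *bounded* if $|\phi_j(0)|+\int|\nabla\phi_j|$ is bounded. A bounded sequence has a subsequence converging locally uniformly and in $L^1(\Omega)$ to some $\phi\in\mathcal C$. We write $\phi_j\rightharpoonup\phi$ for this convergence of a bounded sequence. It implies $\nabla\phi_j\to\nabla\phi$ almost everywhere, and hence $\mu_{\phi_j}\to\mu_\phi$ weakly.

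By convexity, $\phi_j\ge-C$ and $\liminf\phi_j\ge\phi$ on $\partial\Omega$. Thus $\int_{\partial\Omega}(\phi-\phi_j)_+\to0$, which has two consequences. If $\sigma\ge0$, then $L_V(\phi)\le\liminf L_V(\phi_j)$. If $\inf\sigma>0$ and $L_V(\phi_j)\to L_V(\phi)$, then $\phi_j\to\phi$ in $L^1(\partial\Omega)$, so that every functional (1) converges.

**(P3)** If $\mu_{\phi_j}\to\mu_\phi$ weakly and the first absolute moments converge, then $\nabla\phi_j\to\nabla\phi$ in $L^1$. This follows from (P2), uniqueness of potentials and Scheffé's lemma.

**(P4)** With $D^2\phi$ the pointwise Hessian,
$$h(\phi)=\int_\Omega\log\det D^2\phi ;$$
see McCann (1997) and lemma 5.5.3 of Ambrosio, Gigli and Savaré (2008). Hence $h$ is concave on $\mathcal C$, and $h(\phi+g)\ge h(\phi)$ for $g\in\mathcal C$. It is standard that $h(\mu)\le C+d\log\int|y|\,d\mu$, and that $\limsup h(\mu_j)\le h(\mu)$ if $\mu_j\to\mu$ weakly with bounded first absolute moments.

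If in addition $h(\mu_j)\to h(\mu)>-\infty$, then $\mu_j\to\mu$ in total variation. Indeed, semicontinuity shows that $h(\frac{\mu_j+\mu}2)-\frac12h(\mu_j)-\frac12h(\mu)\to0$. This quantity is the average of the relative entropies of $\mu_j$ and $\mu$ with respect to their midpoint, so Pinsker's inequality applies.

### 2.2 General Methodology

Let $\mathcal R$ be the interior of the convex cone $\mathbf L(\mathcal C)$. Let $\phi_0$ be the potential of a product of logistic laws. Consider the potentials $g+\epsilon\phi_0$, with $\epsilon>0$ and $g$ smooth and convex near $\bar\Omega$. Their images form a dense convex subset of $\mathbf L(\mathcal C)$, which therefore contains $\mathcal R$ (compare lemma 3 of [S]). So each $\ell\in\mathcal R$ is attained by a smooth positive density of finite entropy.

By (P1) and (P4), the function
$$H(\ell)=\sup\{h(\phi):\mathbf L(\phi)=\ell\}$$
is concave on $\mathbf L(\mathcal C)$, and finite and continuous on $\mathcal R$. Let $\theta$ be a supergradient of $H$ at $\ell\in\mathcal R$. Every sequence in $\mathcal C_0$ with
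$$\mathbf L(\phi_j)\to\ell,\qquad h(\phi_j)\to H(\ell) \tag{2}$$
is then a bounded maximizing sequence for $h-\theta\cdot\mathbf L$ on $\mathcal C$. We shall first identify the limit of such sequences, and then decide whether it satisfies the constraints.

## 3 Entropy Maximization for a Fixed Multiplier

In this section $L=L_V$ is a functional (1) with $\int V=0$. We put $\mathcal F=h-L$ and $\mathcal F^*=\sup_{\mathcal C}\mathcal F$. The inverse of $D^2\phi$ is denoted by $(\phi^{ik})$, and repeated indices are summed.

**Theorem 1.** *Suppose that $\mathcal F$ has a bounded maximizing sequence. Then there is $\phi\in\mathcal C_0$ with the following properties.*

*(a) Every bounded maximizing sequence in $\mathcal C_0$ satisfies $\phi_j\rightharpoonup\phi$, $h(\phi_j)\to h(\phi)$, and $\mu_{\phi_j}\to\mu_\phi$ in total variation. In particular $\phi$ is the only possible maximizer in $\mathcal C_0$. It is a maximizer if $\sigma\ge0$.*

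*(b) The map $\nabla\phi$ is an analytic diffeomorphism of $\Omega$ onto $\mathbb R^d$, and*
$$\partial_i\partial_k\phi^{ik}=-A. \tag{3}$$

*(c) The density $f$ of $\mu_\phi$ is analytic and $|\log f(y)|\le C(1+|y|)$. If $\inf\sigma>0$, then $f(y)\le Ce^{-c|y|}$ with $c>0$. If $\sigma$ equals a constant $\sigma_E$ on a facet $E$, then $t^{-1}\log f(t\mathbf n_E)\to-\sigma_E$ as $t\to\infty$.*

By (P1) and (P4), the hypothesis holds whenever $L\ge cM$ on $\mathcal C$ for some $c>0$. It always implies $\mathcal F^*<\infty$. The proof occupies the rest of the section.

### 3.1 Limits of maximizing sequences

**Lemma 1.** *Let $\phi_j\rightharpoonup\phi$ be a maximizing sequence. Then $h(\phi_j)\to h(\phi)>-\infty$, and for every $u\in\mathcal C$,*
$$h(u)\le h(\phi)+\int_\Omega A(\phi-u)+\|\sigma\|_\infty\int_{\partial\Omega}(u-\phi)_+ . \tag{4}$$

*Proof.* We may assume $h(u)>-\infty$. Put
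$$w=\max\{u,\ \phi_j+N(2|x|_\infty-1)\}+\epsilon u .$$
We have $D^2w\ge\epsilon D^2u$, and on any compact subset of $\Omega$ we have $w=(1+\epsilon)u$ for large $N$. By Fatou's lemma, $\liminf_Nh(w)\ge h(u)$. Let $N\to\infty$ and then $\epsilon\to0$ in the inequality $h(w)\le\mathcal F^*+L(w)$. This gives
$$h(u)\le\mathcal F^*+L(\phi_j)+\int_{\partial\Omega}\sigma(u-\phi_j)_++\int_\Omega A(\phi_j-u).$$
Now $\mathcal F^*+L(\phi_j)=h(\phi_j)+o(1)$, and these numbers are bounded. By (P2) we obtain (4) with $\liminf h(\phi_j)$ in place of $h(\phi)$. Taking $u=\phi$ and using (P4) completes the proof. ∎

### 3.2 A discrete problem

Let $Y_j=\delta_j\mathbb Z^d\cap[-j,j]^d$. For a probability $m$ on $Y_j$, let $\tilde m$ be the histogram that spreads each mass $m_y$ over the cube of side $\delta_j$ centred at $y$. By (P3), $L$ is continuous on the weakly compact set of probabilities on $[-j-1,j+1]^d$. We can therefore choose $\delta_j\le1/j$ so that $|L(m)-L(\tilde m)|\le1/j$ for all $m$.

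Choose $R$ so that $R-1$ bounds the first absolute moments of a maximizing sequence. Let $m^j$ maximize
$$J(m)=h(\tilde m)-L(m)-\Big(\sum_ym_y|y|-R\Big)_+^2 .$$
Take a member of that maximizing sequence, condition it on a large ball, and move the mass of each lattice cube to its centre. The first operation changes $\mathcal F$ arbitrarily little. The second gives a histogram of no smaller entropy, and changes $L$ by $o(1)$ as $j\to\infty$. Hence $\liminf J(m^j)\ge\mathcal F^*$.

On the other hand, $h(\tilde m)-L(m)\le\mathcal F^*+1/j$. It follows that the histograms $\tilde m^j$ form a bounded maximizing sequence, and that
$$\tau_j=2\Big(\sum_y m^j_y|y|-R\Big)_+\to0 .$$

For the rest of this subsection we drop the index $j$. Let $\phi$ be the potential of $m$, and let $\psi(y)=\max_{\bar\Omega}(x\cdot y-\phi(x))$, normalized by $\psi(0)=0$. The *cell* $C_y=\partial\psi(y)$ is a convex polytope of volume $m_y$, and the cells tile $\bar\Omega$.

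Every $m_y$ is positive. Otherwise, replace $\phi$ by $\max\{\phi,\ x\cdot y-\psi(y)+t\}$. This moves a mass $\epsilon>0$ to $y$, with $\epsilon\to0$ as $t\downarrow0$. The entropy increases by $\epsilon\log(1/\epsilon)+O(\epsilon)$, while the other terms of $J$ change by $O(\epsilon)$, a contradiction.

Call $y,y'$ *neighbours* if their cells share a facet, and put
$$c_{yy'}=\frac{|C_y\cap C_{y'}|}{|y-y'|},\qquad \Delta g(y)=\sum_{y'\neq y}c_{yy'}\big(g(y')-g(y)\big),\qquad B_y=C_y\cap\partial\Omega .$$
Facets and the sets $B_y$ are measured by surface area. The outer normal of $C_y$ on its common facet with $C_{y'}$ is $(y'-y)/|y'-y|$, and on that facet $\psi(y')-\psi(y)=x\cdot(y'-y)$. By the divergence theorem, for $a\in\mathbb R$ and $p\in\mathbb R^d$,
$$\Delta(a\psi-p\cdot y)=ad\,m_y-\int_{B_y}\Big(\frac a2-p\cdot\mathbf n\Big). \tag{5}$$

Now vary the single number $\psi(y)$ in the formula $\phi=\max_{y'}(x\cdot y'-\psi(y'))$. Since all cells have positive volume, $m_{y'}$ has derivative $c_{yy'}$ for $y'\ne y$ (Gu, Luo, Sun and Yau (2016)). The derivative of $L$ is $\int_{C_y}A-\int_{B_y}\sigma$. With $G(y)=\log(m_y/\delta^d)+\tau|y|$, stationarity of $J$ reads
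$$\Delta G(y)=\int_{B_y}\sigma-\int_{C_y}A. \tag{6}$$

**Lemma 2.** *Let $\Sigma$ be a nonempty compact convex set such that $q\cdot(y'-y)\le g(y')-g(y)$ for all $q\in\Sigma$ and all neighbours $y'$ of $y$. Then*
$$d\,m_y^{1-1/d}|\Sigma|^{1/d}\le\Delta g(y)+|B_y|\max_\Sigma|q| .$$

*Proof.* The right side is at least $\int_{\partial C_y}\max_{q\in\Sigma}q\cdot\mathbf n$. Minkowski's first inequality for mixed volumes states that this integral is at least the left side (Schneider (2014), section 7.2). ∎

### 3.3 Bounds for the density

The next argument is a discrete form of the Alexandrov–Bakelman–Pucci method. Its combination with an entropy bound follows an idea of Chen and Cheng (2021).

**Proposition 1.** *Fix a sign, $a\in\mathbb R$, $p\in\mathbb R^d$ and $\rho>0$ such that $\pm\sigma+\rho\le a/2-p\cdot\mathbf n$ on every facet. Then, with $C$ independent of $j$,*
$$\pm G_j(z)\ge-C-a\psi_j(z)+p\cdot z-\rho|z|,\qquad z\in Y_j . \tag{7}$$

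*Proof.* Let $g=\pm G_j+a\psi_j-p\cdot y$. By (5) and (6), $\Delta g(y)\le C_1m_y-\rho|B_y|$. Let $\Sigma_y$ be the set of $q$ with $|q|\le\rho$ for which $y$ minimizes $g(z)-q\cdot z$ over $Y_j$. These sets cover the ball of radius $\rho$, and lemma 2 gives $|\Sigma_y|\le(C_1/d)^dm_y$. Hence the nodes with $\Sigma_y\ne\emptyset$ carry a mass bounded away from zero.

The entropies and first absolute moments of the histograms are bounded. Together with the inequality $-f\log f\le f|y|+e^{-|y|}$, this gives $\sum m_y(|G_j(y)|+|y|)\le C$. By Markov's inequality, some node with $\Sigma_y\ne\emptyset$ has $|G_j(y)|+|y|\le C$. The $\psi_j$ are uniformly Lipschitz, so $g(y)\ge-C$. Finally, $g(z)\ge g(y)-\rho|z-y|$. ∎

Taking $a$ large and $p=0$ gives $|G_j(z)|\le C(1+|z|)$. Along a subsequence, $\psi_j\to\psi$ locally uniformly. The Monge–Ampère measure $B\mapsto|\partial\psi_j(B)|$ is $m^j$. Thus $m^j$ and $\tilde m^j$ converge weakly to the Monge–Ampère measure $\mu$ of $\psi$, which is a probability by tightness. It has a density $f$, and (7) holds with $\log f$ and $\psi$ in place of $G_j$ and $\psi_j$.

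We use the following results of Caffarelli (1990a, 1990b, 1991); see also Figalli (2017), chapter 4. Suppose that the Monge–Ampère density of a convex function is locally bounded between positive constants. Then a contact set with a supporting plane is a point or has no extreme point inside the domain. If the function is strictly convex, it is $C^1$. If moreover the density is locally Hölder continuous, so is the Hessian.

A contact set of $\psi$ without extreme points would contain a line. Then $\partial\psi(\mathbb R^d)$ would lie in a hyperplane, which is impossible. So $\psi$ is strictly convex and $C^1$. The image of $\nabla\psi$ is an open subset of $\Omega$ of full measure. Hence the Legendre transform $\psi^*$ is finite on $\Omega$, and $\nabla\psi$ is a homeomorphism of $\mathbb R^d$ onto $\Omega$. The potential of $\mu$ is $\psi^*$.

Two consequences hold uniformly for nodes in a compact set. For large $j$ their cells do not meet $\partial\Omega$. Also, the distance to their neighbours tends to zero, because $\psi_j$ is affine between neighbours and $\psi$ is strictly convex.

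### 3.4 Continuity of the density

For smooth solutions one would now apply the Hölder estimate of Caffarelli and Gutiérrez (1997), as Trudinger and Wang (2000) do. We need a discrete substitute, and obtain it from a strong maximum principle.

**Lemma 3.** *Let $U$ be bounded, open and convex. Let $u$ be strictly convex and $C^1$ near $\bar U$, with Monge–Ampère measure $\nu$ equivalent to Lebesgue measure. Let $u_N\to u$ uniformly near $\bar U$ be convex functions with Monge–Ampère measures $\nu_N$. Let $v_N\ge0$ be defined on finite sets $Z_N\subset\bar U$, and let $\epsilon_N\to0$. Suppose that for each open $O\Subset U$, all large $N$, all $y\in Z_N\cap O$ and all $t>0$,*
$$\big|\{p:\ y\text{ minimizes }u_N(z)+tv_N(z)-p\cdot z\text{ over }Z_N\}\big|\le(1+t\epsilon_N)^d\,\nu_N(\{y\}). \tag{8}$$
*If $v_N(y_N)\to0$ for some $y_N\to y_*\in U$, then*
$$\liminf\nu_N(O\cap\{v_N<\tfrac12\})\ge\nu(O)\qquad\text{for every open }O\Subset U.$$

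*Proof.* It suffices to prove this along a subsequence of any given subsequence. Extend $v_N$ by $+\infty$. We may assume that it $\Gamma$-converges on $\bar U$ to a lower semicontinuous function $v$. The set $Z=\{v=0\}$ is compact and contains $y_*$. Let $\Pi(p)$ be the set of minimizers of $u(z)-p\cdot z$ over $Z$. We claim that
$$|\{p:\Pi(p)\subset O\}|\le\liminf\nu_N(O\cap\{v_N<\tfrac12\}). \tag{9}$$

Suppose $\Pi(p)\subset O$. For large $t$, all minimizers of $u+tv-p\cdot z$ lie in $O$. For each such $t$ and large $N$, so do the minimizers of $u_N+tv_N-p\cdot z$. At these points $tv_N\le\operatorname{osc}_{\bar U}(u-p\cdot z)+o(1)$, so $v_N<\frac12$ if $t$ is large. Now sum (8) over the nodes in $O\cap\{v_N<\frac12\}$, and apply Fatou's lemma first in $N$ and then in $t$. This proves (9).

Suppose that $Z$ does not contain $U$. Take a ball $B\Subset U$ centred at a point of $\partial Z$. The set $W=\{p:\Pi(p)\subset B\}$ is open. It contains $\nabla u(Z\cap B)$, since $\Pi(\nabla u(z))=\{z\}$ for $z\in Z$. Letting $O$ decrease to $Z\cap\bar B$ in (9), we get
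$$|W|\le\nu(Z\cap\bar B)=|\nabla u(Z\cap B)| .$$
However, the set $\{y\in B\setminus Z:\nabla u(y)\in W\}$ is open and nonempty. Its gradient image is a subset of $W$ of positive measure, disjoint from $\nabla u(Z\cap B)$. This is a contradiction.

Thus $Z\supset U$, and the left side of (9) is at least $|\nabla u(O)|=\nu(O)$. ∎

**Proposition 2.** *The density $f$ is locally Hölder continuous.*

*Proof.* Fix a compact set $K$. For $z\in K$ and $0<s\le1$, put
$$S(z,s)=\{y:\psi(y)<\psi(z)+\nabla\psi(z)\cdot(y-z)+s\},\qquad\omega(z,s)=\limsup_j\operatorname{osc}_{Y_j\cap S(z,s)}G_j .$$
These sections lie in a fixed bounded set, so $\omega$ is bounded. We claim that for some $N$ and all such $z,s$,
$$\omega(z,s/4)\le\max\{(1-1/N)\,\omega(z,s),\ Ns\}. \tag{10}$$

Suppose instead that (10) fails at $(z_N,s_N)$ for each $N$. By John's lemma, choose affine coordinates in which $S_N=S(z_N,s_N)$ lies between the balls of radii $1$ and $d$. Subtract from $\psi$ its tangent plane at $z_N$ and divide by $s_N$, obtaining $w_N$. This function has minimum $0$ and equals $1$ on $\partial S_N$.

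The Monge–Ampère density of $w_N$ is a constant multiple of $f$. By the Alexandrov estimate and the comparison principle, it lies between fixed positive constants. The standard compactness of normalized solutions (Figalli (2017)) gives a subsequence with $w_N\to u$ locally uniformly, where $u$ has the same properties on a limiting convex domain. By Caffarelli's results, $u$ is strictly convex and $C^1$. Put $U=\{u<\frac12\}$. For large $N$, the sets $\{w_N<\frac14\}$ lie in a fixed compact subset of $U$.

Let $u_N$ be the same transform of $\psi_j$. We can choose $j=j(N)$ so that:

1. $|u_N-w_N|\le1/N$ on $S_N$;
2. the cells of nodes in $S_N$ do not meet $\partial\Omega$, and in the new coordinates these nodes are within $1/N$ of their neighbours;
3. the oscillation of $G_j$ on $S(z_N,s_N/4)$ exceeds both $Ns_N$ and $(1-1/N)\operatorname{osc}_{S_N}G_j$.

Let $Z_N$ be the set of nodes in $\bar U$, and let $v_N=(G_j-\min_{S_N}G_j)/\operatorname{osc}_{S_N}G_j$. In the original coordinates, (5) and (6) give, for nodes in $S_N$,
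$$\Delta(\psi_j\pm ts_Nv_N)(y)\le(d+t\|A\|_\infty/N)\,m_y .$$
The change of coordinates multiplies volumes of slopes and Monge–Ampère masses by the same factor. So lemma 2 and condition 2 show that both $v_N$ and $1-v_N$ satisfy (8). By condition 3, each takes a value below $1/N$ in $\{w_N<\frac14\}$.

Apply lemma 3 to both functions along a further subsequence. For a ball $O\Subset U$ it yields $\liminf\nu_N(O)\ge2\nu(O)$. This contradicts $\nu_N(O)\to\nu(O)>0$, and proves (10).

Iterating (10) gives $\omega(z,s)\le Cs^\beta$ for some $\beta>0$. The section $S(z,s)$ contains the ball of radius $s/\sqrt d$ about $z$. Passing to the weak limit of the histograms, the essential oscillation of $\log f$ on a small ball of radius $r$ about $z$ is at most $Cr^\beta$. ∎

### 3.5 Proof of theorem 1

Translate $\mu$ and add a constant so that $\phi=\psi^*\in\mathcal C_0$. This changes only the constants in the bounds derived from (7).

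*Part (b).* By proposition 2, $\psi$ and $\phi$ are locally of class $C^{2,\beta}$, with positive definite Hessians. Since $\phi$ is the limit of a bounded maximizing sequence, we may take $u=\phi\pm t\eta$ in (4), with $\eta\in C^2_c(\Omega)$. This gives
$$\int w\,\Phi^{ik}\eta_{ik}=-\int A\eta ,$$
where $w=1/\det D^2\phi$ and $(\Phi^{ik})$ is the cofactor matrix of $D^2\phi$.

On a ball $B\Subset\Omega$, solve $\Phi^{ik}\hat w_{ik}=-A$ with $\hat w=w$ on $\partial B$ (Gilbarg and Trudinger (2001), theorems 6.13 and 6.14). The cofactor matrix is divergence free, so
$$\int_B(w-\hat w)\Phi^{ik}\eta_{ik}=0,\qquad\eta\in C_c^2(B).$$
This extends to all $\eta\in C^2(\bar B)$ vanishing on $\partial B$. Indeed, a cutoff at distance $\epsilon$ from $\partial B$ creates second derivatives of size $O(1/\epsilon)$ on a layer of volume $O(\epsilon)$, where $w-\hat w=o(1)$. We can choose such an $\eta$ so that $\Phi^{ik}\eta_{ik}$ is any given smooth function. Hence $w=\hat w\in C^{2,\beta}_{\rm loc}$.

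Schauder estimates, applied alternately to $\det D^2\phi=1/w$ and $\Phi^{ik}w_{ik}=-A$, give $\phi\in C^\infty$. Equation (3) is elliptic and analytic, so $\phi$ is analytic (Morrey (1958)).

*Part (a).* Let $\phi'$ be the limit of another bounded maximizing sequence. The averages of the two sequences are also maximizing, by concavity. Lemma 1 then gives $h(\frac{\phi+\phi'}2)=\frac12h(\phi)+\frac12h(\phi')$. Strict concavity of $\log\det$ implies $D^2\phi'=D^2\phi$ almost everywhere. The distributional Hessian of $g=\phi'-\phi$ is thus the singular part of that of $\phi'$, and so $g$ is convex.

By dilation and mollification, choose smooth convex $g_r\to g$ in $W^{1,1}(\Omega)$. Apply (4) at $\phi'$ with $u=\phi+(1-t)g+tg_r$, divide by $t$, and let $t\downarrow0$. Fatou's lemma gives
$$\int\phi^{ik}(g_r)_{ik}\le C\|g_r-g\|_{W^{1,1}}\to0 .$$
So $g$ is affine, and $g=0$ if $\phi'\in\mathcal C_0$. The remaining assertions follow from lemma 1, (P2) and (P4).

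*Part (c).* The density $f=\det D^2\psi$ is analytic by (b), and the first bound was proved in section 3.3. If $\inf\sigma>0$, use (7) with the minus sign, $p=0$, $a=-\inf\sigma$ and $\rho$ small. Since $\psi(z)\ge|z|/4-C$, this gives exponential decay.

Finally, suppose $\sigma=\sigma_E$ on $E$. Use (7) with $a$ large and $p=(a/2\mp\sigma_E-\rho)\mathbf n_E$. Since $\psi(t\mathbf n_E)\le t/2$, we obtain $|\log f(t\mathbf n_E)+\sigma_Et|\le C_\rho+2\rho t$ for every $\rho>0$. ∎

**Corollary 1.** *For any system and any $\ell\in\mathcal R$, the distributions of all sequences in $\mathcal C_0$ satisfying (2) converge in total variation to the same distribution, which has a positive analytic density.*

We denote its potential by $\phi_\ell\in\mathcal C_0$. It plays the role that the generalized projection of Csiszár (1984) plays for constraints linear in the distribution.

## 4 L-moments Interpolation for Trimmed Systems

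### 4.1 Solvability Conditions

**Lemma 4.** *Let $L$ be a functional (1) with $L\ge0$ on $\mathcal C$. Then $\int_E\sigma\ge0$ for every facet $E$. If moreover $L(\phi)=0$ for an absolutely continuous $\mu_\phi$, then $A=0$, and on each facet $\sigma$ is orthogonal to the affine functions.*

*Proof.* Let $s$ be the distance to $E$, and let $b$ be affine and positive on $\bar\Omega$. Testing $L$ on $(b-s/\epsilon)_+$ and letting $\epsilon\to0$ gives $\int_E\sigma b\ge0$.

Suppose now that $L(\phi)=0$ with $\mu_\phi$ absolutely continuous. The Legendre transform of $\phi$ is differentiable $\mu_\phi$-almost everywhere. So, for almost every $x$, the tangent plane $l$ at $x$ touches $\phi$ nowhere else in $\bar\Omega$. The support of $(l+\epsilon-\phi)_+$ then shrinks to $x$, and for small $\epsilon$
$$0\le L(\max\{\phi,l+\epsilon\})=-\int A\,(l+\epsilon-\phi)_+ .$$
Hence $A\le0$. Since $\int_\Omega A=\int_{\partial\Omega}\sigma\ge0$, we get $A=0$ and $\int_E\sigma=0$ for each $E$. The inequality $\int_E\sigma b\ge0$ now holds for all affine $b$, and so is an equality. ∎

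**Lemma 5.** *If $h-L$ has a maximizer in $\mathcal C$, then $\sigma$ does not vanish identically on any facet.*

*Proof.* The maximizer $\phi$ is smooth by theorem 1. Suppose $\sigma=0$ on $\{x_1=\frac12\}$. Put $s=\frac12-x_1$ and $g=(1-s/\epsilon)_+^2$, so that $L(g)\le C\epsilon$. Comparing $\phi$ with $\phi+tg$ as $t\downarrow0$ gives $\int\phi^{11}g_{11}\le L(g)$. Since $\phi^{11}\ge1/\phi_{11}$, we obtain
$$\int_{\{s<\epsilon\}}1/\phi_{11}\le C\epsilon^3 .$$
By the Cauchy–Schwarz inequality, $\int_{\{\epsilon/2<s<\epsilon\}}s\,\phi_{11}\ge c>0$ for all small $\epsilon$. Summing over dyadic $\epsilon$ gives $M_1(\phi)=\infty$, a contradiction. ∎

### 4.2 Parametric Models

Define
$$\Theta=\{\theta\in\mathbb R^k:\ \theta\cdot\mathbf L\ge cM\text{ on }\mathcal C\text{ for some }c>0\}.$$
By (P1), this is an open convex cone.

**Theorem 2.** *Let $d\ge1$ and let $\mathbf L$ be a trimmed system.*

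*(a) $\mathcal R$ is exactly the set of vectors $\mathbf L(\mu)$ of absolutely continuous distributions with finite mean.*

*(b) For each $\ell\in\mathcal R$ and each prescribed mean, exactly one distribution maximizes $h$ subject to $\mathbf L=\ell$. It is a translate of $\mu_{\phi_\ell}$, and depends continuously in total variation on $\ell$ and the mean. Its density is analytic and satisfies $C^{-1}e^{-C|y|}\le f(y)\le Ce^{-|y|/C}$ for some $C$.*

*(c) For each $\theta\in\Theta$, the functional $h-\theta\cdot\mathbf L$ has a unique maximizer $\phi^\theta$ in $\mathcal C_0$. The map $\theta\mapsto\ell=\mathbf L(\phi^\theta)$ is a homeomorphism of $\Theta$ onto $\mathcal R$, and $\phi^\theta=\phi_\ell$.*

*Proof.* (a) One inclusion was shown in section 2.2. For the other, let $\mu$ be absolutely continuous with $\mathbf L(\mu)\notin\mathcal R$. Then some nonzero combination of the $L_i$ is nonnegative on $\mathcal C$ and vanishes at $\mu$. Its boundary weight is constant on facets, so lemma 4 forces $A=0$ and $\sigma=0$. This is a contradiction.

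(b) Let $\theta$ be a supergradient of $H$ at $\ell$, and put $L=\theta\cdot\mathbf L$. We have $L\ge0$ on $\mathcal C$, since $L(g)<0$ would make $h-L$ unbounded along $\phi_0+tg$. By lemma 4, $\sigma\ge0$. So $\phi_\ell$ maximizes $h-L$, and lemma 5 gives $\inf\sigma>0$.

Let $\phi_j\in\mathcal C_0$ be any bounded maximizing sequence. Both $h$ and $h-L$ converge along it to their values at $\phi_\ell$, and hence so does $L$. By (P2),
$$\phi_j\to\phi_\ell\quad\text{in }L^1(\partial\Omega). \tag{11}$$
Applied to a sequence satisfying (2), this gives $\mathbf L(\phi_\ell)=\ell$ and $h(\phi_\ell)=H(\ell)$. Uniqueness and the properties of $f$ follow from theorem 1. If $\ell_j\to\ell$, then $\phi_{\ell_j}$ satisfies (2). So the distributions converge in total variation, and their means converge by (11).

(c) For $\theta\in\Theta$, theorem 1 and lemma 4 provide the unique maximizer $\phi^\theta$. By (a), $\ell=\mathbf L(\phi^\theta)$ lies in $\mathcal R$. Maximality shows that $\theta$ is a supergradient of $H$ at $\ell$, and that $\phi^\theta=\phi_\ell$.

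Conversely, every supergradient $\theta$ at a point $\ell\in\mathcal R$ lies in $\Theta$. Otherwise there are $g_j\in\mathcal C_0$ with $M(g_j)=1$ and $\theta\cdot\mathbf L(g_j)\to0$. Then $\phi_\ell+g_j$ is a bounded maximizing sequence that violates (11).

Finally, $\phi_\ell$ determines $A$ through (3), and $\sigma$ through theorem 1(c). So the supergradient at $\ell$ is unique, and the concave function $H$ is $C^1$ on $\mathcal R$. Thus $\nabla H:\mathcal R\to\Theta$ is a continuous bijection with inverse $\theta\mapsto\mathbf L(\phi^\theta)$. It is a homeomorphism by invariance of domain. ∎

**Remark 1.** The $2d$ facet weights of $\theta\cdot\mathbf L$ are the exponential decay rates of the density along the coordinate half-axes. For $d=1$, equation (3) says that the density-quantile function $1/\phi''$ is a polynomial, as found by Hosking (2007).

## 5 Parameter Estimation

### 5.1 Feasibility with empirical L-moments

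Following Decurninge (2014), the sample L-moments are those of the empirical distribution $\mu_n$. For a trimmed system, let $\operatorname{fit}(\mu)$ denote the maximum entropy distribution with the same mean and the same vector $\mathbf L$ as $\mu$.

**Theorem 3.** *Let $\mu$ be absolutely continuous with finite mean.*

*(a) Fix a trimmed system and take an iid sample from $\mu$. Almost surely, $\operatorname{fit}(\mu_n)$ exists and is unique for all large $n$, and converges to $\operatorname{fit}(\mu)$ in total variation.*

*(b) Suppose $h(\mu)>-\infty$. Take trimmed systems with increasing spans that eventually contain each pure L-moment of degree at least two and each trimmed cross L-moment. Then the corresponding fits of $\mu$ converge to $\mu$ in total variation.*

*Proof.* (a) Almost surely $\mu_n\to\mu$ weakly, with convergence of first absolute moments. By (P3), $\mathbf L(\mu_n)\to\mathbf L(\mu)$. The limit lies in the open set $\mathcal R$, and theorem 2 applies.

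(b) Let $\phi$ be the potential of $\mu$. The potentials of the fits, normalized to vanish at $0$, are bounded because the mean and $M$ are fixed. Let $\phi'$ be a limit point.

Take $V=(1-4x_i^2)\,p(x)\,e_i$ with $p$ a polynomial. The functional $L_V$ is eventually matched, and it passes to the limit because $\sigma=0$. So $\int(1-4x_i^2)\,p\,\partial_i(\phi'-\phi)=0$ for all $i$ and $p$, whence $\nabla\phi'=\nabla\phi$. The fits therefore converge weakly to $\mu$. Their entropies are at least $h(\mu)$, and (P4) concludes the proof. ∎

Unlike the univariate theorem 4 of [S], part (a) makes no assertion for a fixed sample size.

### 5.2 Calibration

1. Compute $\hat\ell=\mathbf L(\mu_n)$ from the piecewise affine potential of $\mu_n$.
2. Minimize the convex function $\theta\mapsto\theta\cdot\hat\ell+\max_{\mathcal C}(h-\theta\cdot\mathbf L)$ over $\Theta$. If $\hat\ell\in\mathcal R$, theorem 2 shows that its unique minimizer is $\hat\theta=\nabla H(\hat\ell)$.
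3. Translate the distribution with potential $\phi^{\hat\theta}$ so that it has the sample mean.

## 6 Untrimmed Cross L-moments

For algebraic moments, a maximum entropy distribution can fail to exist because a vanishing mass escapes to infinity (Junk (1998)). By theorem 2 this never happens for L-moments on the line. We now show that it does happen in every higher dimension.

**Theorem 4.** *Let $d\ge2$. Enlarge a trimmed system either by one untrimmed cross L-moment, or by all cross L-moments of degree two. Then $\mathcal R$ contains a half-line of vectors $\ell$ for which $h$ has no maximizer subject to $\mathbf L=\ell$. Each of these vectors is attained by a smooth positive density, and $H(\ell)$ is finite.*

After relabelling, the system contains $\lambda_{1,\alpha}$ with $\alpha_2\ge1$. For $c\ge1$, put
$$L^c=M_1-\lambda_{1,\alpha}+c\sum_{i\ge2}M_i ,$$
and let $\sigma_c$, $A_c$ be the corresponding functions in (1). On the facets $x_1=\pm\frac12$,
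$$\sigma_c=1\mp P_\alpha\ge1-|P_{\alpha_2}(x_2)|\ge c_0(\tfrac12-|x_2|)$$
for some $c_0>0$. On the other facets $\sigma_c=c$.

For convex $u\ge0$, write $\|u\|_*=\int_{\partial\Omega}\sigma_1u$. Let
$$K_\eta=\{|x_1|\le\tfrac12-\eta^2,\ |x_i|\le\tfrac12-\eta\text{ for }i\ge2\}.$$
Bounding $u$ on each coordinate segment by the sum of its end values gives
$$\int_\Omega u\le\|u\|_*,\qquad\int_{\Omega\setminus K_\eta}u\le C\eta\|u\|_* . \tag{12}$$

**Lemma 6.** *For some $c\ge1$, we have $L^c(\phi)\ge\|\phi\|_*/c$ for all $\phi\in\mathcal C_0$.*

*Proof.* Otherwise there are $\phi_j\in\mathcal C_0$ with $\|\phi_j\|_*=1$ and $L^j(\phi_j)\le1/j$. By (12), a subsequence converges locally uniformly and in $L^1(\Omega)$ to a convex function $\phi$.

The numbers $L^1(\phi_j)=1-\int A_1\phi_j$ are bounded, so $M_i(\phi_j)\to0$ for $i\ge2$. Hence $\partial_{ii}\phi=0$ for $i\ge2$. By convexity and the normalization, $\phi$ depends only on $x_1$. Fatou's lemma gives $\|\phi\|_*\le1$, so $\phi\in\mathcal C_0$, and it also gives $L^1(\phi)\le0$.

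But $\lambda_{1,\alpha}(\phi)=0$, so $M_1(\phi)=0$ and $\phi=0$. Then $L^1(\phi_j)\to1$, contradicting $L^1(\phi_j)\le1/j$. ∎

We fix such a $c$. Although $\sigma_c$ has zeros, the first absolute moment remains under control. The proof uses truncation by supporting planes, a device that also appears in Li, Lian and Sheng (2021).

**Lemma 7.** *The functional $h-L^c$ has a bounded maximizing sequence.*

*Proof.* For $0<\epsilon\le1$, put $L=L^c+\epsilon M$. By theorem 1, $h-L$ has a maximizer $\phi=\phi_\epsilon\in\mathcal C_0$ whose distribution has exponential tails. So $\nabla\phi\in L^{d+1}$, and $\phi$ is bounded. The constants below do not depend on $\epsilon$.

For $g\in\mathcal C$, (P4) gives $h((1-t)\phi+tg)\ge h(\phi)+d\log(1-t)\,|\{g\ne\phi\}|$. Maximality of $\phi$ therefore implies
$$L(\phi-g)\le d\,|\{g\ne\phi\}|. \tag{13}$$
Taking $g=0$ and using lemma 6, we get $\|\phi\|_*\le cd$. By (12) and convexity, $\phi\le C_\eta$ on $K_\eta$.

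Let $T(x)$ be the maximum over $\bar\Omega$ of the tangent plane of $\phi$ at $x$. It is attained at a vertex, so
$$\phi(x)\le T(x)\le2\max_{v\text{ vertex}}\phi\Big(\frac{x+v}2\Big).$$
In particular, $\int T^3\le C\int\phi^3$.

For $r>0$, let $g$ be the supremum of those affine minorants of $\phi$ that are at most $r$ on $\Omega$. Then $0\le g\le\min(\phi,r)$, and $g=\phi$ on $\{T\le r\}$. By (13),
$$\int_{\partial\Omega}\sigma_1(\phi-r)_+\le C\int_{\{T>r\}}(1+\phi).$$
Multiply by $r$, integrate over $r>0$, and apply (12) to $\phi^3$. This gives
$$\|\phi^3\|_*\le C\Big(1+\int_\Omega\phi^3\Big)\le C_\eta+C\eta\|\phi^3\|_* .$$
Choosing $\eta$ small, we obtain $\|\phi^3\|_*\le C$. By Hölder's inequality,
$$\int_{\partial\Omega}\phi\le\|\phi^3\|_*^{1/3}\Big(\int_{\partial\Omega}\sigma_1^{-1/2}\Big)^{2/3}\le C .$$

So the $\phi_\epsilon$ are bounded, by (P1). They are maximizing as $\epsilon\to0$, because $(h-L^c)(\phi_\epsilon)\ge(h-L^c)(u)-\epsilon M(u)$ for every $u\in\mathcal C$. ∎

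*Proof of theorem 4.* By lemma 7 and theorem 1, $h-L^c$ has a unique maximizer $\phi$ in $\mathcal C_0$. Put $v=(\frac12,\dots,\frac12)$, $s_i=\frac12-x_i$, and
$$g_j=d!\,j^{d-1}\Big(1-j^2s_1-j\sum_{i\ge2}s_i\Big)_+ .$$
On the facet $\{s_1=0\}$, these functions tend to a unit mass at $v$. Their integrals over $\Omega$ and over the other facets tend to zero. By (1), $L_V(g_j)\to V_1(v)$ for every $V$. In particular $\mathbf L(g_j)$ has a limit $\xi$, and
$$M(g_j)\to1,\qquad L^c(g_j)\to1-P_\alpha(v)=0 .$$
For $t>0$, put $\ell_t=\mathbf L(\phi)+t\xi$. This vector lies in the closure of $\mathbf L(\mathcal C)$.

We first check that $\ell_t\in\mathcal R$. If not, some nonzero combination $L$ of the $L_i$ satisfies $L\ge0$, $L(\phi)=0$ and $L(g_j)\to0$. By lemma 4, $A=0$ and $\sigma$ is orthogonal to affine functions on each facet. There are two cases.

- If the added L-moments have degree two, then $\sigma$ is affine on each facet, so $\sigma=0$.
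- If only $\lambda_{1,\alpha}$ was added, let $b$ be its coefficient in $L$. On $\{s_1=0\}$ we have $\sigma=bP_\alpha+\text{const}$, and the constant vanishes because $\sigma$ has mean zero. So $b=\lim L(g_j)=0$. Then $\sigma$ is constant on each facet, and again $\sigma=0$.

In both cases $L=0$, a contradiction. Thus $\ell_t\in\mathcal R$, and the last sentence of the theorem follows from section 2.2.

Since $h(\phi+tg_j)\ge h(\phi)$ and $H$ is continuous on $\mathcal R$, we have $H(\ell_t)\ge h(\phi)$. Suppose that $u\in\mathcal C_0$ attains $H(\ell_t)$. Then $L^c(u)=L^c(\phi)$ and $h(u)\ge h(\phi)$. So $u$ maximizes $h-L^c$, and $u=\phi$ by uniqueness. This contradicts $M(u)=M(\phi)+t$. ∎

**Remark 2.** The proof shows that $\phi_{\ell_t}=\phi$ for every $t>0$. Along the whole half-line, nearly optimal fits converge after translation to the same distribution, and the difference in their L-moments is carried by outliers of vanishing probability. For other enlargements by several untrimmed cross L-moments, the only missing step is $\ell_t\in\mathcal R$. We do not claim non-existence in that case, although corollary 1 still applies.

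## References

[S] Manuscript on parametric families interpolating a finite set of L-moments, supplied without title or authors.

Abreu, M. (1998). Kähler geometry of toric varieties and extremal metrics. *Internat. J. Math.* 9.

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* 29.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

Caffarelli, L. A. (1990a). A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. *Ann. of Math.* 131.

Caffarelli, L. A. (1990b). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131.

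Caffarelli, L. A. (1991). Some regularity properties of solutions of Monge Ampère equation. *Comm. Pure Appl. Math.* 44.

Caffarelli, L. A. and Gutiérrez, C. E. (1997). Properties of the solutions of the linearized Monge–Ampère equation. *Amer. J. Math.* 119.

Chen, B., Han, Q., Li, A.-M. and Sheng, L. (2014). Interior estimates for the $n$-dimensional Abreu's equation. arXiv:1305.0872.

Chen, X. and Cheng, J. (2021). On the constant scalar curvature Kähler metrics, I and II. *J. Amer. Math. Soc.* 34.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.

Decurninge, A. (2014). Multivariate quantiles and multivariate L-moments. arXiv:1409.6013.

Donaldson, S. K. (2002). Scalar curvature and stability of toric varieties. *J. Differential Geom.* 62.

Donaldson, S. K. (2005). Interior estimates for solutions of Abreu's equation. *Collect. Math.* 56.

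Ekeland, I., Galichon, A. and Henry, M. (2012). Comonotonic measures of multivariate risks. *Math. Finance* 22.

Elamir, E. A. H. and Seheult, A. H. (2003). Trimmed L-moments. *Comput. Statist. Data Anal.* 43.

Figalli, A. (2017). *The Monge–Ampère Equation and Its Applications*. EMS.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Gu, X., Luo, F., Sun, J. and Yau, S.-T. (2016). Variational principles for Minkowski type problems, discrete optimal transport, and discrete Monge–Ampère equations. *Asian J. Math.* 20.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* 52.

Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *J. Statist. Plann. Inference* 137.

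Junk, M. (1998). Domain of definition of Levermore's five-moment system. *J. Statist. Phys.* 93.

Li, A.-M., Lian, Z. and Sheng, L. (2021). Extremal metrics on toric manifolds and homogeneous toric bundles. arXiv:2110.08491.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

Morrey, C. B. (1958). On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *Amer. J. Math.* 80.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Serfling, R. and Xiao, P. (2007). A contribution to multivariate L-moments: L-comoment matrices. *J. Multivariate Anal.* 98.

Trudinger, N. S. and Wang, X.-J. (2000). The Bernstein problem for affine maximal hypersurfaces. *Invent. Math.* 140.

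Zhou, B. and Zhu, X. (2008). Minimizing weak solutions for Calabi's extremal metrics on toric manifolds. *Calc. Var. Partial Differential Equations* 32.
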